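# Congestion Control Games without Concave Utilities or Fixed Routes: Dimension-Free Log-Concavity and Global Stability under Barrier Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study congestion control games on arbitrary networks in which each user picks a rate and a route from a finite menu and may have any utility function. We show that concavity, absent for the individual user, holds for a population of small users. Specifically, a sum of $M\ge2$ independent random vectors, each with support of diameter at most $(1000\ln M)^{-1/2}$, plus an independent standard Gaussian vector, has a log-concave density in every dimension. The order of this bound is optimal.

From it we derive global stability of the logit (noisy best response) algorithm, at a rate independent of the topology. The result covers analytic convex link prices whose second derivative varies slowly and is small relative to the noise level. Barrier prices are included when users can go idle and are priced out before the barrier. Convexity alone is shown not to suffice.

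As an application, we treat the $M/M/1$ delay price, with rates and utilities of bounded ratio and routes of bounded length. With polylogarithmic capacities and suitably chosen price and noise levels, the network reaches a nearly optimal equilibrium after logarithmically many updates per user. It does so from any feasible state and never exceeds a capacity.

## 1 Introduction

Price-based congestion control rests on convexity. In the framework of Kelly, Maulloo and Tan [2], concave utilities and fixed routes make rate allocation a convex program. Alpcan and Başar [1] replaced the price-taking users of [2] by players who account for their own effect on link prices. They showed that this game has a unique Nash equilibrium, that a gradient algorithm converges to it on every topology, and that it solves the system problem. Their application was to ad hoc networks, with the $M/M/1$ delay as link price. They identified re-routing as essential there, but their analysis keeps the routes fixed.

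Re-routing destroys the convexity, and so does inelastic traffic. Ref. [3] shows that nonconcave utilities can make price-based algorithms oscillate. Ref. [4] shows that joint single-path routing and rate control is NP-hard and can be unstable. The Shapley–Folkman lemma bounds the resulting duality gap [5], but that bound grows with the number of links and says nothing about dynamics.

One feature of the game in [1] survives: its system objective is an exact potential, even for discrete choices. The natural replacement for the gradient algorithm is therefore the logit algorithm [6], and the question is how fast it converges. For general potential games, Ref. [7] proves rapid convergence when the noise grows linearly with the number of players, and Ref. [9] gives bounds at low noise that are exponential in that number. Ref. [8] obtains polynomial bounds for a modified algorithm on extension-parallel networks. Quadratic prices with on/off users give Ising models, for which spectral criteria are known [10, 11, 12]. Ref. [13] computes their partition functions in quasi-polynomial time under sparsity conditions.

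Our concern is with general topologies and with prices that are not quadratic, in particular the barrier price of [1]. The main step is Theorem 3.1, a Shapley–Folkman theorem for densities in which the dimension does not appear. It shows that the aggregate utility of small users is concave in the link loads, which makes the inequalities for log-concave measures available.

Several ingredients are borrowed. We use duplicated variables as in Ginibre [14], and a Fourier representation related to that of [13]. The estimate of its side lobes is modeled on the smoothing parameter of a lattice [15], and uses the perceptron bound [16]. Conditioning on a Gaussian auxiliary variable follows [17]. The passage from variance to entropy is the method of spectral and entropic independence [18, 19, 20].

Section 2 sets up the game and Section 3 proves the log-concavity theorem. Section 4 establishes global stability and shows the limits of the assumptions. Section 5 treats the system problem, Section 6 gives a scheme for ad hoc networks, and Section 7 concludes.

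## 2 The Model

There are links $l=1,\dots,L$ and users $i=1,\dots,M$, with $M\ge2$. User $i$ has a finite menu $X_i$. An action $x_i\in X_i$, for example a rate together with a route, places a load vector $a_i(x_i)\in[0,1]^L$ on the network, in units of the peak rate. The total load is $y(\mathbf x)=\sum_i a_i(x_i)$. The utility $U_i:X_i\to\mathbb R$ is arbitrary.

The network price is $\Psi(y)=\sum_lP_l(y_l)$, except in Corollary 3.2 and Theorem 4.1, where it need not be a sum. Each user pays the increase it causes:
$$J_i(\mathbf x)=\Psi(y)-\Psi\big(y-a_i(x_i)\big)-U_i(x_i).$$
For a fixed route this is the cost function of [1], up to a term that user $i$ does not control. The system objective is
$$\Phi(\mathbf x)=\Psi(y(\mathbf x))-\sum_iU_i(x_i),$$
and $J_i-\Phi$ does not depend on $x_i$.

In the *logit algorithm* with parameter $\beta>0$, each user revises at the times of an independent Poisson clock of rate one. It then chooses $x_i$ with probability proportional to $e^{-\beta J_i(x_i,\mathbf x_{-i})}$. The stationary law $\mu\propto e^{-\beta\Phi}$ is the *logit equilibrium*. We write $\pi^t$ for the law at time $t$, $D$ for relative entropy, $|\cdot|$ for the Euclidean norm, and $G$ for an independent standard Gaussian vector.

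Let $n\ge\max\{10,M,L,|X_1|,\dots,|X_M|\}$, and let $K$ be a sufficiently large absolute constant. We use the following assumptions.

**A1.** $|a_i(x_i)|^2\le H$ for all actions, where $H\ge1$. This holds if routes have at most $H$ links.

**A2.** Put $d=K\sqrt H\ln n$. Each link has a level $Y_l\ge1$ such that $P_l$ extends analytically to the complex points at distance less than $d$ from $[0,Y_l]$, and
$$|P_l''(w)-P_l''(y)|\le\tfrac12P_l''(y)\qquad\text{for } y\in[0,Y_l],\ |w-y|<d .$$

**A3.** $\beta P_l''(y)\le 1/(KH\ln n)$ on $[0,Y_l]$.

Assumption A2 holds for convex quadratics, for $e^{y/\tau}$ with $\tau\ge3d$, and for $(y+y_0)^k$ with $k\ge2$ and $y_0\ge3kd$. It holds for the barriers $\kappa/(C_l-y)$ and $-\kappa\ln(C_l-y)$ when $Y_l\le C_l-8d$. None of the assumptions limits the number of users that share a link.

## 3 Concavity of the Aggregate Utility and Uniqueness

Put $\alpha=1/(200\ln M)$.

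**Theorem 3.1.** *Let $x_1,\dots,x_M$ be independent. Let $a_i(x_i)\in\mathbb R^L$ take values in a set of squared diameter at most $1/(1000\ln M)$, and let $y=\sum_ia_i(x_i)$. Then the density $p$ of $y+G$ satisfies*
$$-\nabla^2\ln p\succeq \frac{1}{60M^3}\,I .$$
*Moreover, let $\mu_z$ be the law of $\mathbf x$ given $y+G=z$. For all $\theta\in\mathbb R^L$ and bounded functions $\phi_i(x_i)$,*
$$\operatorname{Var}_{\mu_z}\Big(\langle\theta,y\rangle+\sum_i\phi_i\Big)\le\Big(1-\frac1{60M^3}\Big)|\theta|^2+(1+\alpha)\sum_i\operatorname{Var}_{\mu_z}\phi_i.\tag{3.1}$$

Apply this to the loads $a_i/\sigma$, with $x_i$ drawn proportionally to $e^{\beta U_i}$. Since $|a_i(x_i)-a_i(x_i')|^2\le2H$ under A1, we obtain a substitute for the concavity assumption of [1].

**Corollary 3.2.** *Under A1, if $\sigma^2\ge2000H\ln M$, the aggregate utility*
$$\mathcal U(z)=\frac1\beta\ln\sum_{\mathbf x}\exp\Big(\beta\sum_iU_i(x_i)-\frac{|y(\mathbf x)-z|^2}{2\sigma^2}\Big)$$
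*is uniformly strictly concave. Hence $\Psi-\mathcal U$ has a unique minimizer for every closed proper convex $\Psi$.*

The proof of Theorem 3.1 needs two lemmas. Put $\delta^2=1/(2000\ln M)$, fix vectors $b_1,\dots,b_M$ with $|b_i|\le\delta$, and write $g_i(v)=\langle b_i,v\rangle$. For a set $S$ of at most two indices, let
$$\varphi_S(v)=e^{-|v|^2/2}\prod_{i\notin S}\cos g_i(v).$$
The *cells* of $\varphi_S$ are the convex sets $\{v:|g_i(v)-\pi k_i|<\pi/2\text{ for all } i\notin S\}$, with $k_i\in\mathbb Z$. Let $Q_S$ be the cell containing $0$, and let $Z_S=\int_{Q_S}\varphi_S$. We omit the subscript when $S$ is empty. Finally, let $\Omega_t=\{v:\max_i|g_i(v)|\le t\}$.

**Lemma 3.3.** *For every unit vector $\theta$,*

*(a)* $\int_{\Omega_1}g_i^2\varphi\le\delta^2Z$;

*(b)* $\int_{\Omega_1}\langle\theta,v\rangle^2\varphi\ge Z/(20M^2)$;

*(c)* $\int_{\Omega_1^c}(1+\langle\theta,v\rangle^2)\,|\varphi_S|\le M^{-20}Z$.

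*Proof.* Let $v,v'$ lie in one cell of $\varphi_S$. Then $(v-v')/2\in Q_S$. The identity $\cos(r+s)\cos(r-s)=\cos^2r\cos^2s-\sin^2r\sin^2s$ and the parallelogram law give
$$\sqrt{|\varphi_S(v)\varphi_S(v')|}\le\Big|\varphi_S\Big(\frac{v+v'}2\Big)\Big|\;\varphi_S\Big(\frac{v-v'}2\Big).$$
The Prékopa–Leindler inequality [21] states that $\int h\ge(\int f_1\int f_2)^{1/2}$ for nonnegative functions with $h(\frac{v+w}2)\ge\sqrt{f_1(v)f_2(w)}$. Let $\mathcal D$ be a convex subset of a cell and $\lambda\in\mathbb R^L$. Take $f_1=e^{\langle\lambda,\cdot\rangle}|\varphi_S|\mathbf 1_{\mathcal D}$ and $f_2(w)=f_1(-w)$. We obtain
$$\int_{\mathcal D}e^{\langle\lambda,v\rangle}|\varphi_S|\le Z_S\,\sup_{\mathcal D}\,e^{\langle\lambda,v\rangle}|\varphi_S|.\tag{3.2}$$

Taking $\mathcal D=Q_S$ shows that the probability measure $\rho_S=\varphi_S\mathbf 1_{Q_S}/Z_S$ satisfies $\mathbb E_{\rho_S}e^{\langle\lambda,v\rangle}\le e^{|\lambda|^2/2}$. This proves (a). It also gives
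$$\rho_S(\Omega_{1/2})\ge1-2Me^{-1/(8\delta^2)}\ge0.9 .$$
Since $\varphi\ge\cos^2(1)\,\varphi_S$ on $\Omega_1$, it follows that $Z_S\le4Z$.

For (b), let $h=1/(2M)$, and define
$$F=\Omega_{1/2}\cap\{|\langle\theta,v\rangle|<h\},\qquad F'=\Omega_1\cap\{|\langle\theta,v\rangle|\ge h\}.$$
Translation by $2h\theta$ maps $F$ into $F'$. It lowers $\ln\varphi$ by at most $2\delta+9h^2/2<1$, because $|\tan g_i|\le2$ on $\Omega_1$. Thus $\rho(F')\ge\rho(F)/e$. Also $\rho(F')\ge0.9-\rho(F)$. Hence $\rho(F')\ge1/5$, which proves (b).

For (c), we use (3.2) with $\lambda=\pm\theta$, together with
$$1+r^2\le e^r+e^{-r},\qquad \pm\langle\theta,v\rangle-|v|^2/2\le1-|v|^2/4 .$$
The set $Q_S\setminus\Omega_1$ is covered by the $2M$ convex sets $Q_S\cap\{\pm g_i>1\}$, on which $|v|\ge1/\delta$. Up to a null set, the rest of $\Omega_1^c$ is the union of the noncentral cells. Choose any point $v_k$ in each nonempty noncentral cell $k$. We claim that
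$$\sum_{k\ne0}e^{-|v_k|^2/4}\prod_{i\notin S}|\cos g_i(v_k)|\le\sum_{m\ge1}\big(2Me^{-1/(64\delta^2)}\big)^m.\tag{3.3}$$

Encode $v_k$ as follows. Start with $w=0$. While some $i\notin S$ has $|g_i(v_k-w)|>1/4$, add $\pm b_i/(4\delta^2)$ to $w$, with the sign of $g_i(v_k-w)$. Each step lowers $|v_k-w|^2$ by at least $1/(16\delta^2)$. The procedure therefore stops after $m$ steps, where $m\ge1$ and $|v_k|^2\ge m/(16\delta^2)$. There are at most $(2M)^m$ sequences of $m$ steps.

Fix one sequence. It confines each $g_i(v_k)$, $i\notin S$, to a known interval of length $1/2$. If that interval contains no zero of the cosine, then $k_i$ is determined. Otherwise $k_i$ has at most two possible values, and $|\cos g_i(v_k)|\le1/2$. So the products in (3.3), summed over all cells with this sequence, total at most one. This proves (3.3).

The integral in (c) is therefore at most
$$2eZ_S\Big(2Me^{-1/(4\delta^2)}+\sum_{m\ge1}(2M^{-30})^m\Big)\le 48e\,M^{-30}Z\le M^{-20}Z.\qquad\square$$

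**Lemma 3.4.** *Let $\xi\in\{\pm1\}^M$ have law proportional to $e^{-|T|^2/2}$, where $T=\sum_i\xi_ib_i$. For all $\theta\in\mathbb R^L$ and $u\in\mathbb R^M$,*
$$\mathbb E\big(\langle\theta,T\rangle+\langle u,\xi\rangle\big)^2\le\Big(1-\frac1{60M^3}\Big)|\theta|^2+(1+\alpha)|u|^2 .$$

*Proof.* Write $\mathrm i=\sqrt{-1}$. For fixed $\xi$, differentiating $\mathbb E_Ge^{\mathrm i\langle G,T\rangle}=e^{-|T|^2/2}$ in $T$ gives
$$\mathbb E_G\Big[\big(\langle u,\xi\rangle-\mathrm i\langle\theta,G\rangle\big)^2e^{\mathrm i\langle G,T\rangle}\Big]=\Big(\big(\langle\theta,T\rangle+\langle u,\xi\rangle\big)^2-|\theta|^2\Big)e^{-|T|^2/2}.$$
Average both identities over uniform $\xi$, and put $t_i=\tan g_i(v)$. The result is
$$\mathbb E\big(\langle\theta,T\rangle+\langle u,\xi\rangle\big)^2-|\theta|^2-|u|^2=\frac{\int\varphi\,\Gamma}{\int\varphi},\qquad\Gamma=\sum_iu_i^2t_i^2-\Big(\sum_iu_it_i-\langle\theta,v\rangle\Big)^2 .$$

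The inequality $(r-s)^2\ge(s^2/2-r^2)/M$ and Cauchy–Schwarz give
$$\Gamma\le2\sum_iu_i^2t_i^2-\frac{\langle\theta,v\rangle^2}{2M}.$$
On $\Omega_1$ we have $\varphi>0$ and $|t_i|\le2|g_i|$. Parts (a) and (b) of Lemma 3.3 then yield
$$\int_{\Omega_1}\varphi\,\Gamma\le Z\Big(8\delta^2|u|^2-\frac{|\theta|^2}{40M^3}\Big).$$

The terms $t_i^2$ cancel in $\Gamma$, so
$$|\varphi\,\Gamma|\le\sum_{i\ne j}|u_iu_j|\,|\varphi_{\{i,j\}}|+2|\langle\theta,v\rangle|\sum_i|u_i|\,|\varphi_{\{i\}}|+\langle\theta,v\rangle^2|\varphi| .$$
By part (c), the integral of this over $\Omega_1^c$ is at most $2M^{-20}Z\,(M|u|^2+|\theta|^2)$. Hence
$$\int\varphi\,\Gamma\le Z\Big(9\delta^2|u|^2-\frac{|\theta|^2}{50M^3}\Big).$$
Part (c) also gives $|\int\varphi-Z|\le M^{-20}Z$. Since $\alpha=10\delta^2$, the lemma follows. $\square$

*Proof of Theorem 3.1.* Let $\mathbf x,\mathbf x'$ be independent with law $\mu_z$, and let $y,y'$ be their loads. Relative to two copies of the original product law, their joint density is proportional to
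$$e^{-|y+y'-2z|^2/4}\,e^{-|y-y'|^2/4}.$$
The product law and the first factor are unchanged when any $x_i$ is exchanged with $x_i'$.

Condition on the unordered pairs $\{x_i,x_i'\}$, and fix a reference order in each. In that order, put
$$b_i=\frac{a_i(x_i)-a_i(x_i')}{\sqrt2},\qquad u_i=\frac{\phi_i(x_i)-\phi_i(x_i')}{\sqrt2},$$
so that $|b_i|\le\delta$. Let $\xi_i=\pm1$ record the actual order, with a fair sign if $x_i=x_i'$. Then $\xi$ has the law in Lemma 3.4.

The left side of (3.1) equals $\mathbb E(\langle\theta,T\rangle+\langle u,\xi\rangle)^2$, and $\mathbb E|u|^2=\sum_i\operatorname{Var}_{\mu_z}\phi_i$. Averaging Lemma 3.4 over the pairs proves (3.1). The first assertion is the case $\phi_i=0$, because $-\nabla^2\ln p(z)=I-\operatorname{Cov}_{\mu_z}(y)$. $\square$

## 4 Global Stability under the Logit Algorithm

### 4.1 Smoothed convex prices

We begin with prices obtained by smoothing an arbitrary convex function. For example, $e^{-\hat V}$ below may be the indicator of any convex capacity region with nonempty interior.

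**Theorem 4.1.** *Assume A1, and let $\sigma^2\ge2000H\ln M$. Suppose that*
$$e^{-\beta\Psi(y)}=\mathbb E\,e^{-\hat V(y+\sigma G)},\tag{4.1}$$
*where $\hat V:\mathbb R^L\to(-\infty,\infty]$ is convex and finite on some open set. Then every law $\pi$ satisfies*
$$c\,D(\pi\|\mu)\le\sum_i\big[D(\pi\|\mu)-D(\pi_{-i}\|\mu_{-i})\big]\tag{4.2}$$
*with $c=0.98$, where $\pi_{-i}$ is the marginal law of $\mathbf x_{-i}$. Consequently $D(\pi^t\|\mu)\le e^{-ct}D(\pi^0\|\mu)$.*

*Proof.* Rescale the loads so that $\sigma=1$, and use Theorem 3.1 with $x_i$ drawn proportionally to $e^{\beta U_i}$. Then $\mu$ is the mixture of the laws $\mu_z$, where $z$ has density proportional to $p\,e^{-\hat V}$.

Let $\phi=\sum_i\phi_i(x_i)$, $\Sigma_z=\operatorname{Cov}_{\mu_z}(y)$, and
$$\gamma_z=\nabla_z\mathbb E_{\mu_z}\phi=\operatorname{Cov}_{\mu_z}(y,\phi).$$
The Brascamp–Lieb inequality [21] states that $\operatorname{Var}f\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$ under a density proportional to $e^{-V}$, when $\nabla^2V\succ0$. Take $V=\hat V-\ln p$, approximating $\hat V$ by smooth convex functions. Since $\nabla^2V\succeq I-\Sigma_z$, we get
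$$\operatorname{Var}_\mu\phi\le\mathbb E\Big[\operatorname{Var}_{\mu_z}\phi+\big\langle(I-\Sigma_z)^{-1}\gamma_z,\gamma_z\big\rangle\Big].$$
By (3.1) with $\theta=(I-\Sigma_z)^{-1}\gamma_z$, the bracket is at most $(1+\alpha)\sum_i\operatorname{Var}_{\mu_z}\phi_i$. Therefore
$$\operatorname{Var}_\mu\Big(\sum_i\phi_i\Big)\le(1+\alpha)\sum_i\operatorname{Var}_\mu\phi_i.\tag{4.3}$$
This remains true after any change of the utilities, and after fixing the actions of any set of users.

We now follow [19, 20]. For positive marginals $m=(m_i)$, let $\Lambda(m)$ be the least value of $D(\pi\|\mu)$ among laws with those marginals. Use as coordinates the probabilities of all but one action of each user. Then $\Lambda$ is the Legendre transform of the logarithmic moment generating function of the corresponding indicators. Its Hessian is the inverse of their covariance matrix under the minimizer, and the minimizer is a logit equilibrium for modified utilities. The Hessian of $\sum_iD(m_i\|\mu_i)$ is the inverse of the block diagonal part of the same matrix.

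By (4.3), the function $(1+\alpha)\Lambda(m)-\sum_iD(m_i\|\mu_i)$ is convex. It vanishes to first order at the marginals of $\mu$, so it is nonnegative. Thus, for positive $\pi$ and by continuity for all $\pi$,
$$\sum_iD(\pi_i\|\mu_i)\le(1+\alpha)D(\pi\|\mu).\tag{4.4}$$

Let $e_k$ be the average of $D(\pi_A\|\mu_A)$ over sets $A$ of $k$ users. Apply (4.4) conditionally on $\mathbf x_A$, and average using the chain rule. This gives
$$(M-k)(e_{k+1}-e_k)\le(1+\alpha)(e_M-e_k).$$
Iterating over $k=0,\dots,M-2$, we obtain
$$M(e_M-e_{M-1})\ge M\prod_{j=2}^M\Big(1-\frac{1+\alpha}j\Big)e_M=\prod_{j=1}^{M-1}\Big(1-\frac\alpha j\Big)e_M\ge0.98\,e_M,$$
which is (4.2).

An update by user $i$ turns $\pi$ into a law with relative entropy $D(\pi_{-i}\|\mu_{-i})$. By convexity of $D$, inequality (4.2) gives $\frac{d}{dt}D(\pi^t\|\mu)\le-c\,D(\pi^t\|\mu)$. $\square$

### 4.2 Analytic prices and barriers

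A barrier price is not of the form (4.1). The next lemma shows that, on a range where A2 and A3 hold, a price is exponentially close to one that is.

**Lemma 4.2.** *Let $\mathcal I$ be a compact interval, and let $R$ exceed a suitable absolute constant. Let $V$ be analytic within distance $4R$ of $\mathcal I$ and real on the real axis. Suppose that*
$$V''(y)\le\tfrac1{10},\qquad|V''(w)-V''(y)|\le\tfrac12V''(y)\qquad\text{for }y\in\mathcal I,\ |w-y|<4R.$$
*Then there is a convex $\hat V:\mathbb R\to\mathbb R$, with Lipschitz constant at most $\max_{\mathcal I}|V'|+R$, such that*
$$\big|V(y)+\ln\mathbb E\,e^{-\hat V(y+G)}\big|\le e^{-R^2/100}\qquad\text{for }y\in\mathcal I.$$

*Proof.* We invert the heat flow along a short contour through the saddle point. On $\mathcal I'=\mathcal I+[-R,R]$, the map $y\mapsto z=y-V'(y)$ has derivative in $[0.85,1]$. For corresponding $y$ and $z$, define
$$f(z)=\frac1{\mathrm i\sqrt{2\pi}}\int_{y-\mathrm iR}^{y+\mathrm iR}e^{(w-z)^2/2-V(w)}\,dw=e^{V'(y)^2/2-V(y)}A(y),$$
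where
$$A(y)=\frac1{\sqrt{2\pi}}\int_{-R}^Re^{-t^2/2-[V(y+\mathrm it)-V(y)-\mathrm itV'(y)]}\,dt .$$
The function $A$ is real for real $y$.

*Convexity.* Given $y\in\mathcal I'$, choose $y_0\in\mathcal I$ within $R$ of it, and let $\chi=V''(y_0)$. On the complex disc of radius $R$ about $y$, the bracket in $A$ has modulus at most $\frac34\chi t^2$. With $A_0=\Pr(|G|\le R)$, on that disc we have
$$|A-A_0|\le(1-\tfrac32\chi)^{-1/2}-1\le\chi,\qquad|\ln(A/A_0)|\le2\chi .$$
Cauchy's estimates at $y$ give $(\ln A)'=O(\chi/R)$, $(\ln A)''=O(\chi/R^2)$ and $V'''=O(\chi/R)$.

Put $\hat V=-\ln f$. Then
$$\hat V'(z)=V'(y)-\frac{(\ln A)'(y)}{1-V''(y)} .$$
The derivative of the right side in $y$ is at least $\chi/2-O(\chi/R^2)\ge0$. So $\hat V$ is convex. Extend it to $\mathbb R$ by its tangent lines, and put $f=e^{-\hat V}$ everywhere. The Lipschitz bound follows from the formula for $\hat V'$.

*Accuracy.* Subtracting $\lambda y$ from $V$ replaces $f(z)$ by $e^{\lambda z-\lambda^2/2}f(z-\lambda)$, and so multiplies $\mathbb Ef(y+G)$ by $e^{\lambda y}$. We may therefore test at $y=0$ and assume $V(0)=V'(0)=0$. Then $|V(w)|\le|w|^2/10$ for $|w|<4R$, and convexity gives $f(z)\le e^{1+|z|}$. With $\omega=R/4$, the range $|G|>\omega$ contributes $O(e^{-R^2/40})$ to $\mathbb Ef(G)$.

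For $|z|\le\omega$, move the contour defining $f(z)$ to $[-\mathrm iR,\mathrm iR]$. On the two horizontal pieces the integrand has modulus at most $e^{-R^2/4}$. With $h(t)=e^{-t^2/2-V(\mathrm it)}$, integration over $|z|\le\omega$ gives
$$\mathbb Ef(G)=\int_{-R}^R\frac{e^{\mathrm i\omega t}-e^{-\mathrm i\omega t}}{2\pi\mathrm it}\,h(t)\,dt+O(e^{-R^2/40}).$$
Indent the path below $0$. Move the first exponential to the upper rectangle of height $\omega$, and the second to the lower one. The first crosses a pole and contributes $h(0)=1$. On the new contours, $|e^{\pm\mathrm i\omega t}h(t)|\le e^{-0.4\omega^2}$ and $|t|\ge\omega$. Hence $\mathbb Ef(G)=1+O(e^{-R^2/40})$. $\square$

**Theorem 4.3.** *Assume A1–A3, and suppose that no profile loads any link $l$ beyond $Y_l$. Then, for all utilities and all initial laws,*
$$D(\pi^t\|\mu)\le e^{-0.9t}D(\pi^0\|\mu).$$

*Proof.* Put $R^2=(K/10)\ln n$ and $\sigma=R\sqrt H$, and take $K$ so large that $K\ge20000$ and Lemma 4.2 applies. Write $V_l=\beta P_l$, and apply the lemma to $V_l(\sigma\,\cdot)$. In the original units this yields convex functions $\hat V_l$ and
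$$V_l^\sigma(y)=-\ln\mathbb Ee^{-\hat V_l(y+\sigma G)},\qquad |V_l^\sigma-V_l|\le\eta:=n^{-20}\ \text{ on }[0,Y_l].$$
Define $\tilde V_l=V_l$ on $[0,Y_l]$ and $\tilde V_l=V_l^\sigma$ beyond $Y_l$.

Theorem 4.1 applies to the prices $V_l^\sigma/\beta$. Replacing them by $\tilde V_l/\beta$ changes the equilibrium by a density factor between $e^{-2L\eta}$ and $e^{2L\eta}$.

We transfer (4.2) by the argument of Holley and Stroock [22]. With $F=d\pi/d\mu$, the entropy $D(\pi\|\mu)$ is the infimum over constants $s>0$ of
$$\int\big(F\ln(F/s)-F+s\big)\,d\mu .$$
The $i$th term on the right of (4.2) is the same infimum over positive functions $s(\mathbf x_{-i})$. Both are homogeneous in $F$, and the integrand is nonnegative. So (4.2) holds for the prices $\tilde V_l/\beta$, with $c=0.98e^{-4L\eta}\ge0.9$. Under the hypothesis of the theorem, these prices agree with $P_l$ on every profile. $\square$

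For barriers we add an assumption which says that users are priced out before level $Y_l$. A profile is *feasible* if $y_l<C_l$ for all $l$.

**A4.** Each $P_l$ is convex and nondecreasing on $[0,C_l)$ and infinite from $C_l$ on, where $Y_l<C_l\le\infty$. Each user has an idle action with zero load and zero utility. Whenever an action $x_i$ puts load $a>0$ on link $l$,
$$\beta\big[P_l(Y_l)-P_l(Y_l-a)-U_i(x_i)\big]\ge10\ln n .$$
Finally, $\beta|U_i|\le n^5$ and $\beta P_l'(Y_l)\le n^5$.

**Theorem 4.4.** *Assume A1–A4, and put $t_0=20\ln n$. From any feasible initial profile, the logit algorithm remains feasible and*
$$\|\pi^t-\mu\|_{TV}\le n^{-4\lfloor t/t_0\rfloor}.$$

*Proof.* Infeasible choices have infinite cost and are never made. We compare the game with the auxiliary game whose prices $\tilde V_l/\beta$ were constructed in the preceding proof. Let $\tilde\mu$ be its equilibrium. The auxiliary game has entropy decay at rate $0.9$.

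Call a choice *safe* if every link it uses ends with load at most $Y_l$. Idling is safe, and a safe choice has the same cost in both games.

The function $V_l^\sigma$ is convex by Prékopa's theorem that marginals of log-concave functions are log-concave [21]. Hence, for $y>Y_l$ and $0<a\le1$,
$$\tilde V_l(y)-\tilde V_l(y-a)\ge V_l^\sigma(Y_l)-V_l^\sigma(Y_l-a)-\eta\ge V_l(Y_l)-V_l(Y_l-a)-3\eta .$$
The same lower bound holds for $V_l$ by convexity. By A4, an unsafe choice therefore has at most $2n^{-10}$ times the weight of idling, in either game. At each update the two algorithms can be coupled to agree except with probability $2n^{-9}$. Started at the same feasible profile, they agree up to time $t_0$ except with probability at most $2n^{-9}Mt_0\le n^{-6}$.

The function $V_l^\sigma$ inherits the Lipschitz constant of $\hat V_l$, which is at most $n^5+1$ in the original units. So every profile satisfies
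$$\ln\frac1{\tilde\mu(\mathbf x)}\le M\ln n+2Mn^5+LM(n^5+1)+1\le n^8 .$$
At time $t_0$, the auxiliary algorithm thus has relative entropy at most $n^{-10}$. By Pinsker's inequality it is within $n^{-5}$ of $\tilde\mu$.

The laws of the true algorithm at time $t_0$, from any two feasible starts, are therefore within $2(n^{-5}+n^{-6})\le n^{-4}$ of each other. This worst-case distance is submultiplicative in time and bounds the distance to $\mu$. $\square$

### 4.3 Limits of the assumptions

The following example is a line network with local and through users. It was suggested by the pinning of integer-valued fields at high temperature [23].

**Proposition 4.5.** *For infinitely many $M$, Theorem 3.1 fails if $1/(1000\ln M)$ is replaced by $80/\ln M$. Also, for infinitely many $M$, there are games with $H=1$, $n=M$, on/off users and increasing prices, in which some initial law stays at total variation distance at least $1/4$ from $\mu$ until time $e^{\sqrt M}$. The prices can be chosen in either of two ways:*

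*(a) quadratic, with $\beta P_l''\le240/\ln M$;*

*(b) convex, with $\beta P_l''\le3M^{-1/12}$.*

Thus A3 is optimal up to the constant. Moreover, A2 cannot be replaced by convexity, even under a much stronger curvature bound.

*Proof.* Let $k$ be large and even. Take $L=k^2$ links in series, each with $k+1$ local users of rate $0$ or $1$. Add $k$ users who cross all links at rate $0$ or $1/k$. Then $M=k^3+k^2+k$ and $H=1$. Put $\bar y=k/2+1$, and set
$$\beta P_l(y)=\tfrac s2y^2-r\cos2\pi y,\qquad \beta U_i=s\bar y\sum_la_{il}.$$
In case (a), take $s=8\pi^2/\ln k$ and $r=0$. In case (b), take $s=k^{-1/4}$ and $r=s/(4\pi^2)$.

The total through rate $m\in\{0,1/k,\dots,1\}$ has equilibrium law proportional to
$$\binom k{km}\big(e^{r\cos2\pi m}\psi(m)\big)^L,$$
where
$$\psi(m)=\sum_{j\in\mathbb Z}w_je^{-s(j+m)^2/2},\qquad w_j=\binom{k+1}{\bar y+j}\Big/\binom{k+1}{\bar y}.$$
We have $w_j=w_{-1-j}$, so $\psi(m)=\psi(1-m)$. The ratios $w_j/w_{j-1}=(\bar y-j)/(\bar y+j)$ give $1-j(j+1)/\bar y\le w_j\le1$.

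Let $\vartheta(m)=\sum_je^{-s(j+m)^2/2}$. By Poisson summation, $\vartheta(m)$ is proportional to $\sum_jq^{j^2}\cos2\pi jm$, with $q=e^{-2\pi^2/s}$. Hence $\vartheta(1/2)\le\vartheta(0)/(1+2q)$. Also $\vartheta''(0)\le0$, which means that $\sum_jj^2e^{-sj^2/2}\le\vartheta(0)/s$. Therefore
$$\frac{\psi(1/2)}{\psi(0)}\le\frac1{(1+2q)\,(1-1/(s\bar y))}.$$

In case (a), $q=k^{-1/4}$, so $\psi(1/2)<\psi(0)=\psi(1)$. Up to a constant factor and an affine change of variable, $\psi$ is the density of $G$ plus $k+1$ independent two-point variables of squared diameter $s$. This proves the first claim.

In both cases $e^{-2r}\psi(1/2)/\psi(0)\le e^{-c'k^{-1/4}}$ for an absolute constant $c'>0$. Hence
$$\mu(m=1/2)\le2^ke^{-c'k^{7/4}}.$$
By symmetry, $\{m<1/2\}$ and $\{m>1/2\}$ each have mass at least $1/3$. Start from $\mu$ conditioned on the first set. The process must visit $m=1/2$ to reach the second, and it does so by time $t$ with probability at most $3kt\,\mu(m=1/2)$. This tends to zero for $t\le e^{\sqrt M}$. $\square$

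## 5 System Problem and Near-Optimality of the Equilibrium

The system problem is to minimize $\Phi$. The logit equilibrium solves it up to an error proportional to the number $N(\mathbf x)$ of users that are not idle. This is the usual Gibbs estimate, in the form we need.

**Theorem 5.1.** *Suppose each user has an idle action, and let $\mathbf x^\circ$ be any feasible profile. With $\mu$-probability at least $1-n^{-4}$,*
$$\Phi(\mathbf x)\le\Phi(\mathbf x^\circ)+\frac{(2N(\mathbf x)+5)\ln n}\beta .$$

*Proof.* We have $\mu(\mathbf x)\le e^{-\beta(\Phi(\mathbf x)-\Phi(\mathbf x^\circ))}$. So a profile that violates the bound has mass at most $n^{-2N(\mathbf x)-5}$. These masses sum to at most $n^{-5}(1+1/n)^M\le n^{-4}$. $\square$

## 6 A Congestion Control Scheme for Ad Hoc Wireless Networks

We now take the link price of [1] without modification:
$$P_l(y)=\frac\kappa{C_l-y},\qquad 0\le y<C_l .$$
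Each user can idle. Every other action consists of a route of at most $H$ links and a rate in $[1/B,1]$, and has a utility in $[1,B]$. The utility may depend on the rate and the route in any way.

Let $W(\mathbf x)=\sum_iU_i(x_i)$. Let $W^*$ be its maximum over all profiles with $y_l\le C_l$ for every $l$. Fix $0<\epsilon\le1/10$, take also $n\ge\max\{B,1/\epsilon\}$, and set
$$\beta=\frac{10\ln n}\epsilon,\qquad s=\frac{60KB^2H\ln^2n}\epsilon,\qquad\kappa=3B^2s^2 .$$

**Theorem 6.1.** *Suppose that $C_l\ge120K\,B^3H^{3/2}\epsilon^{-2}\ln^2n$ for every link. On any topology and from any feasible initial profile, the logit algorithm never exceeds a capacity and satisfies*
$$\|\pi^t-\mu\|_{TV}\le n^{-4\lfloor t/(20\ln n)\rfloor}.$$
*At each time $t\ge20\ln n$, we have $W(\mathbf x)\ge(1-5\epsilon)W^*$ with probability at least $1-2n^{-4}$.*

*Proof.* Take $Y_l=C_l-s$. Assumption A2 holds because $s\ge8d$. Assumption A3 holds because
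$$\beta P_l''\le\frac{2\beta\kappa}{s^3}=\frac1{KH\ln n}\qquad\text{on }[0,Y_l].$$
Since $P_l'(Y_l-1)\ge2B^2$, a load $a\ge1/B$ gives $P_l(Y_l)-P_l(Y_l-a)\ge2B\ge U_i+1$. Together with $P_l'(Y_l)=3B^2$, this verifies A4. Theorem 4.4 now gives the first assertion.

For the second, we may assume that some user has a nonidle action, so that $W^*\ge1$. Take an optimal profile, and make each user idle independently with probability $2\epsilon$. By Bernstein's inequality, link $l$ then exceeds $(1-\epsilon)C_l$ with probability at most $e^{-\epsilon^2C_l/2}\le n^{-2}$. The probability that some link does so is at most $\epsilon$. Hence some profile $\mathbf x^\circ$ has all loads at most $(1-\epsilon)C_l$ and $W(\mathbf x^\circ)\ge(1-3\epsilon)W^*$.

For this profile,
$$\Psi(y(\mathbf x^\circ))-\Psi(0)\le\sum_l\frac{\kappa\,y_l(\mathbf x^\circ)}{\epsilon C_l^2}\le\frac{\kappa H}{\epsilon\min_lC_l^2}\,N(\mathbf x^\circ)\le\epsilon\,W(\mathbf x^\circ).$$
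Every profile has $N\le W$ and $\Psi(y)\ge\Psi(0)$. Theorem 5.1 therefore gives, with $\mu$-probability at least $1-n^{-4}$,
$$(1+\epsilon/5)\,W(\mathbf x)\ge(1-\epsilon)(1-3\epsilon)W^*-\epsilon/2 .$$
This implies $W(\mathbf x)\ge(1-5\epsilon)W^*$. The first assertion transfers the bound from $\mu$ to $\pi^t$. $\square$

**Remark 6.2.** Near-optimal allocations under logarithmic capacities can also be found by online packing algorithms [24]. Theorem 6.1 concerns a different object: a time-invariant selfish update rule, which needs only the loads on the user's own candidate links and forgets any feasible initial state. Suppose that links fail and the users on them go idle. The remaining profile is feasible, so the theorem applies afresh to the new network. A logarithmic interval between such changes is thus sufficient for the "combinatorial stability" assumed in [1].

## 7 Conclusion

For small users, the concavity that supports price-based congestion control holds in the aggregate, whatever their utilities and routes and however many links there are. Combined with regularity of the link prices, it gives global stability of the logit algorithm on every topology. For the delay barrier with large enough capacities, stability and near-optimality hold together.

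The absolute constants are large and have not been optimized. The model also assumes that users see current loads, so feedback delays remain to be studied. Finally, for prices that are merely convex, Proposition 4.5 shows that any general curvature threshold must be polynomially small, but we have not determined its exponent.
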